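\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,microtype,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{1ex \@plus 0.5ex}{-1em}{\normalfont\itshape}}
\makeatother

\begin{document}

\title{One bit per time window generically identifies\\ a self-exciting Hawkes network with finite memory}
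\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event records with uncertain times often say only whether something happened at each location in each hour or day. We show that these bits can determine the continuous-time process behind them. We consider stationary linear Hawkes networks with bounded, non-negative kernels of finite memory, in which every node excites itself. Among networks whose self-excitation kernels satisfy explicit non-degeneracy conditions, the law of the bits determines all baselines and all influence kernels, including their shape inside a window. The window may have any fixed length and contain any number of events. No parametric form is assumed, and the kernels between distinct nodes need no further condition. The conditions are generic: among positive continuous self-excitation kernels, they fail only on a meagre set that is null for every Gaussian measure of full support. The proof reads the Laplace transform of a self-excitation kernel from the tail of the cluster duration, and then uses long clusters as probes for the other kernels. We deduce posterior consistency for almost every network under priors that respect the conditions. We also show that identifiability fails in acyclic networks, and that even for one node the worst-case error over H\"older kernels with memory at most one window decays no faster than a power of the logarithm of the record length.
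\end{abstract}

\section{Introduction}

Hawkes processes \cite{hawkes} describe how events trigger later events, and their influence kernels say how strongly and after what delay. Estimating a kernel normally requires event times. In many records these are not available. A burglary is assigned to an hour, and a change in a patient's condition is noticed at the next measurement. Cheng, Gong and Xie \cite{cgx} treat such data as a binary sequence, with one bit for each node and time window. They assume that each window holds at most one event, and they model the hazard as a linear function of the \emph{recorded} history. Their algorithm then recovers a matrix of kernel averages over pairs of windows.

This leaves a basic question open. Suppose the events come from an ordinary Hawkes process, in which influence starts at the true event time and a window may hold many events. What do the bits say about its kernels? One expects very little. The bits hide the position of an event in its window, the order of events in a window, and their number. If the window is longer than the memory, the whole kernel lies below the resolution of the data.

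We prove that, generically, the bits still determine the model, provided that the memory is finite and each node excites itself. The information comes from long clusters. The tail of the cluster duration solves a nonlinear renewal equation. Its leading term $e^{-\gamma t}$ therefore generates harmonics $e^{-k\gamma t}$, and the size of the $k$-th harmonic records the Laplace transform of the kernel at $k\gamma$. Sampling on a grid does not confuse distinct real decay rates, however coarse the grid is. Unless another term has exactly the same rate, every harmonic can be read from the bits.

Our results concern stationary linear processes with bounded, non-negative kernels of finite memory, observed at an arbitrary fixed window length. They are as follows.
\begin{itemize}
\item Time-only recovery: Among kernels that satisfy a non-resonance condition, the bits determine the baseline and the kernel through an explicit formula (Theorem \ref{thm:single}). Every nonzero kernel satisfies the condition after multiplication by $e^{-\beta s}$, for all but countably many $\beta\ge0$.

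\item Network recovery: If each self-excitation kernel satisfies a stronger condition, the bits determine the whole network among all networks with non-resonant self-excitation (Theorem \ref{thm:network}). This includes the direction and shape of influences that act within one window. The stronger condition is also generic (Theorem \ref{thm:generic}).

\item Estimation: Posteriors are consistent almost everywhere for priors that respect these conditions. In an analytic finite-dimensional family where the conditions hold almost everywhere, almost every member is identified against all other members (Section \ref{sec:est}).

\item Limits: In an acyclic network no kernel is identifiable, even generically (Theorem \ref{thm:acyclic}). For one node with memory at most one window, no estimator converges faster than logarithmically over a H\"older ball (Proposition \ref{prop:lower}).
\end{itemize}
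In the two recovery theorems, the competing model must also be non-resonant. We do not know whether this restriction can be removed.

\paragraph{Notations.} For an integrable $f$ on $[0,\infty)$ we write $\|f\|=\int|f|$ and $\hat f(z)=\int_0^\infty f(s)e^{zs}ds$; note the sign in the exponent. Convolution is denoted by $*$, and $\supp$ is the essential support. Functions that agree almost everywhere are identified. The coefficient of $x^k$ in a power series $w$ is $[x^k]w$.

\subsection{Related works}

\paragraph{Binary event sequences.} The closest work is \cite{cgx}, which builds on the Bernoulli processes of Juditsky et al.\ \cite{juditsky}. Both specify the conditional law of the next bit and recover its finitely many coefficients. Allowing several events in a window is listed in \cite{cgx} as a direction for further work. We keep their data format, but derive its law from a continuous-time Hawkes process and recover the kernel as a function. Unlike \cite{cgx}, we do not allow inhibition or time-varying kernels.

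\paragraph{Binned counts and noisy times.} Most work on coarse observations uses the number of events in each window. The nonparametric estimators of Kirchner \cite{kirchner} and Eichler et al.\ \cite{eichler} approach the continuous-time kernel as the windows shrink. At a fixed window length, parametric models have been fitted by spectral methods \cite{cheysson}, by Monte Carlo EM \cite{shlomovich}, and through approximating processes \cite{rizoiu,uda}. Causal graphs have been identified in discretized Hawkes models \cite{qiao,jin}. Randomly displaced event times are studied in \cite{deutsch,trouleau}. These works do not recover a nonparametric kernel from one bit per window.

\paragraph{Void probabilities and cluster durations.} A simple point process is determined by its void probabilities on a family of sets that is fine enough to separate points \cite[Section 9.2]{dvj}. A fixed grid is not such a family. The cluster representation and the equation for the cluster duration are due to Hawkes and Oakes \cite{oakes}. The distribution of the duration, given the kernel, is studied in \cite{moller,daw}. We use this equation in the opposite direction.

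\paragraph{Delay equations and generic identifiability.} Expanding a decaying solution in sums of characteristic roots is an idea that goes back to Poincar\'e and Lyapunov; see \cite{foias} for an infinite-dimensional version. Resolvent expansions and completeness of exponential solutions are standard in the theory of delay equations \cite{henry,diekmann}, and we prove the forms that we need. Identifiability outside an exceptional set is a familiar goal for latent variable models \cite{allman}. Our exceptional sets are null in the sense of Aronszajn \cite{aronszajn}.

\section{Background}

\subsection{Continuous-time Hawkes process on a network}

Fix a set of nodes $\calV=\{1,\dots,V\}$ and a memory length $\tau>0$. A \emph{model} $\theta=(\mu,\varphi)$ consists of baselines $\mu_v>0$ and bounded kernels $\varphi_{uv}\ge0$ that vanish outside $(0,\tau]$. We require that the matrix $A=(\|\varphi_{uv}\|)$ has spectral radius less than one, and we put $a_u=\sum_vA_{uv}$. The events $(t_i,u_i)$ form the stationary process with conditional intensity
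\[
\lambda(t,v)=\mu_v+\sum_{t_i<t}\varphi_{u_iv}(t-t_i).
\]
The graph of the model has an edge $u\to v$ when $\varphi_{uv}\ne0$.

The process is a union of independent clusters \cite{oakes}. Initial events arrive at node $u$ as a Poisson process of rate $\mu_u$. Each event $(t,u)$ has children at node $v$ according to a Poisson process of intensity $\varphi_{uv}(\cdot-t)$. A cluster is an initial event together with its descendants. It is a subcritical branching process with Poisson offspring, so its size has a finite exponential moment.

\subsection{Two facts on convolutions}

We use two classical results; see \cite{levin}.
\begin{itemize}
\item[(F1)] (Titchmarsh.) If $f,g$ are nonzero, integrable and compactly supported, then $f*g\neq 0$ and $\max\supp(f*g)=\max\supp f+\max\supp g$.
\item[(F2)] (Lindel\"of; Paley--Wiener.) If a quotient of entire functions of exponential type is entire, then it has exponential type. An integrable function whose Fourier transform extends to an entire function of exponential type has compact support.
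\end{itemize}

\section{Binary observations with time uncertainty}\label{sec:bits}

This section expresses the law of the bits in terms of clusters. The proofs are in Appendix \ref{app:bits}.

\paragraph{Observed sequence.} Fix any $h>0$. A \emph{cell} is a set $((j-1)h,jh]\times\{u\}$ with $j\in\Z$ and $u\in\calV$. We observe
\[
y_j(u)=\mathbf 1\{\text{node $u$ has at least one event in }((j-1)h,jh]\}.
\]
Let $P_\theta$ be the law of $y$. No relation between $h$ and $\tau$ is assumed.

\paragraph{Silence and clusters.} For a finite union of cells $\calA$, let $W(\calA)$ be the expected number of clusters contained in $\calA$.

\begin{lemma}\label{lem:silence}
Let $\Omega$ be a finite union of cells that contains, at every node, all times within distance $\tau$ of a time in $\calA$. Then
\[
W(\calA)=-\log\Pr[\,y=0\text{ on }\calA\mid y=0\text{ on }\Omega\setminus\calA\,].
\]
Conversely, the numbers $W(\calA)$ determine $P_\theta$.
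\end{lemma}

\paragraph{Normalized parameters.} Let $g_v>0$ be the probability that a cluster started at $v$ never leaves node $v$. Define
\[
m_v=g_v\mu_v,\qquad \psi_{uv}=g_v\varphi_{uv},\qquad \kappa_v=\psi_{vv}.
\]
For $V=1$ we have $g_1=1$, so these are the original parameters. To a kernel $\kappa$ we associate the solution $q$ of the \emph{duration equation}
\begin{equation}\label{eq:duration}
q(t)=1\quad(t<0),\qquad q(t)=1-\exp\{-(\kappa*q)(t)\}\quad(t\ge0).
\end{equation}
For $\kappa=\kappa_v$ we write $q_v$. Then $q_v(t)$ is the probability that a cluster started at $v$ lasts longer than $t$, given that it never leaves $v$.

\begin{lemma}\label{lem:node}
(i) For each $v$, the law $P_\theta$ determines $m_v$ and the sequence
\[
\bar q_v(n)=\int_{nh}^{(n+1)h}q_v(t)\,dt,\qquad n=0,1,\dots
\]
(ii) Two models with the same normalized parameters $(m,\psi)$ are equal.
\end{lemma}

\section{Recovery of the influence kernel: time-only case}\label{sec:single}

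We now recover a kernel $\kappa$ from the window integrals of its duration tail. The proofs are in Appendix \ref{app:single}.

\subsection{Expansion of the duration tail}

Let $\kappa\ge0$ be bounded and supported in $[0,\tau]$, with $0<\|\kappa\|<1$. A \emph{root} of $\kappa$ is a complex solution of $\hat\kappa(z)=1$. There is exactly one real root $\gamma$, which is positive and simple. Every other root has $\re z>\gamma$, since $|\hat\kappa(z)|<\hat\kappa(\re z)$ for non-real $z$. By the Riemann--Lebesgue lemma, each half-plane $\re z\le R$ contains finitely many roots. The same is therefore true of the set $\calZ$ of non-empty finite sums of roots, with repetitions allowed.

We say that $f$ has an \emph{expansion} if there are polynomials $p_\zeta$, called its coefficients, such that for every $R$
\[
f(t)=\sum_{\zeta\in\calZ,\ \re\zeta\le R}p_\zeta(t)e^{-\zeta t}+O(e^{-Rt}),\qquad t\to\infty.
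\]
The coefficients are unique, because a nonzero sum of this form is not $o(e^{-Rt})$. If $t$ is restricted to $h\Z$, they are unique after grouping the exponents that are congruent modulo $2\pi i/h$.

\begin{lemma}\label{lem:expansion}
The solution of \eqref{eq:duration} has an expansion, and $ce^{-\gamma t}\le q(t)\le e^{-\gamma t}$ for some $c>0$ and all $t\ge0$.
\end{lemma}

\subsection{Recovery formula}

The following condition keeps the harmonics $k\gamma$ apart from all other exponents.

\begin{assumption}[Non-resonance]
(A1) The kernel $\kappa$ is nonzero, and no non-empty finite sum of its non-real roots belongs to $\gamma\Z+(2\pi i/h)\Z$.
\end{assumption}

\begin{theorem}[Kernel recovery at one node]\label{thm:single}
Suppose $\kappa_v$ satisfies (A1). Its real root is $\gamma=-\lim_n(nh)^{-1}\log\bar q_v(n)$. For each $k\ge1$, the coefficient $b_k$ of $e^{-k\gamma hn}$ in the expansion of $\bar q_v(n)$ is a positive constant. With the formal power series
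\[
w(x)=\sum_{k\ge1}w_kx^k,\qquad w_k=\frac{k\gamma\,b_k}{1-e^{-k\gamma h}},
\]
we have
\begin{equation}\label{eq:formula}
\int_0^\tau\kappa_v(s)e^{k\gamma s}ds=\frac{[x^k]\{-\log(1-w(x))\}}{w_k},\qquad k=1,2,\dots
\end{equation}
Consequently, if $P_\theta=P_{\tilde\theta}$ and both $\kappa_v$ and $\tilde\kappa_v$ satisfy (A1), then $m_v=\tilde m_v$ and $\kappa_v=\tilde\kappa_v$. For $V=1$ this means that $\theta=\tilde\theta$.
\end{theorem}

For example, $\hat\kappa_v(2\gamma)=1+w_1^2/(2w_2)$. In the linearization of \eqref{eq:duration} all $w_k$ with $k\ge2$ would vanish, so the formula rests on the nonlinearity.

A small change in the decay of a kernel always restores (A1).

\begin{proposition}\label{prop:tilt}
Let $\kappa\ge0$ be nonzero, bounded and supported in $[0,\tau]$, and put $\kappa^\beta(s)=e^{-\beta s}\kappa(s)$. For all but countably many real $\beta$ with $\|\kappa^\beta\|<1$, the kernel $\kappa^\beta$ satisfies (A1) for every $h>0$.
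\end{proposition}

\section{Recovery on a network}\label{sec:network}

To recover the kernels between nodes, we use all the roots instead of only the real one. The proofs are in Appendix \ref{app:network}.

\subsection{Long clusters as probes}

\begin{assumption}[Non-degenerate self-excitation]
(A2) The kernel $\kappa$ has the following properties.

(i) The point $\tau$ belongs to $\supp\kappa$.

(ii) The roots are simple. Together with $2\pi i/h$, they are linearly independent over $\mathbb Q$.

(iii) Every root has a nonzero coefficient in the expansion of $q$.
\end{assumption}

Part (ii) implies (A1). Our main result is the following.

\begin{theorem}[Network recovery]\label{thm:network}
Let $h>0$ be arbitrary, and let $\theta,\tilde\theta$ be two models. Suppose that, at every node $v$, the kernel $\kappa_v$ satisfies (A2) and the kernel $\tilde\kappa_v$ satisfies (A1). If $P_\theta=P_{\tilde\theta}$, then $\theta=\tilde\theta$.
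\end{theorem}

The kernels $\varphi_{uv}$ with $u\ne v$ may be zero or discontinuous, and the graph may contain edges in both directions.

\begin{remark}[Idea of the proof]
Consider the clusters that live at node $u$ during $(-h,0]$ and at node $v$ during $(0,nh]$. In their expected number, an event triggered from $u$ at $(s,v)$ receives the weight $1-q_v(nh-s)$. Theorem \ref{thm:single} makes this weight known, and it varies with $s$ \emph{inside} a window. As $n$ grows, its expansion supplies the test function $e^{zs}$ for every root $z$. These functions are complete on $[0,\tau]$, so they resolve the times of the triggered events.
\end{remark}

\subsection{The conditions are generic}

Call a subset of a separable Banach space \emph{thin} if it is covered by countably many zero sets of real-analytic functions, each defined on an open ball and not identically zero.

\begin{theorem}\label{thm:generic}
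Fix $h$ and the kernels $\varphi_{uv}$ with $u\ne v$. Let $(\varphi_{11},\dots,\varphi_{VV})$ range over the strictly positive elements of $C[0,\tau]^V$ for which $A$ has spectral radius less than one. Outside a thin set, every $\kappa_v$ satisfies (A2). Thin sets are meagre, and they are null for every Gaussian measure with full support.
\end{theorem}

\section{Estimation and its limits}\label{sec:est}

Call a model \emph{regular} if every $\kappa_v$ satisfies (A2), or if $V=1$ and its kernel satisfies (A1). We have shown that $\theta\mapsto P_\theta$ is injective on regular models. The proofs for this section are in Appendix \ref{app:est}.

\subsection{Consistency}

We give kernels the $L^1$ metric. The first consequence follows by Doob's argument \cite{doob}.

\begin{corollary}\label{cor:doob}
Let $\Pi$ be a prior concentrated on a Borel set of regular models. For $\Pi$-almost every $\theta$, the posterior given $y_1,\dots,y_N$ converges weakly to the point mass at $\theta$ as $N\to\infty$, $P_\theta$-almost surely.
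\end{corollary}

By Theorem \ref{thm:generic}, this applies when the self-excitation kernels are strictly positive and, given the other parameters, have a density with respect to a Gaussian measure of full support on $C[0,\tau]^V$.

In finite-dimensional families, the restriction on the competing model disappears.

\begin{corollary}\label{cor:param}
Let $\xi\mapsto\theta(\xi)$ be an injective family of models, indexed by an open subset of $\R^p$ and real-analytic for the supremum norm on kernels. Suppose almost every member is regular. Then, for almost every $\xi$, no other member of the family has the law $P_{\theta(\xi)}$, and some $p$ of the numbers $W(\calA)$ have an invertible Jacobian at $\xi$.
\end{corollary}

One example with $V=1$ is $e^{-\beta s}$ times a positive step function on a fixed partition, which may be much finer than the observation grid. The hypothesis holds by Proposition \ref{prop:tilt} and Fubini's theorem.

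\subsection{What the bits cannot do}

Some feedback is necessary. In the next statement a self-loop counts as a cycle, and every node can reach itself.

\begin{theorem}\label{thm:acyclic}
Let $u\to v$ be an edge. Suppose no node can reach both $u$ and a directed cycle, as is the case in an acyclic network. Keep all other parameters fixed, and let $\varphi_{uv}$ range over the strictly positive functions in $C[0,\tau]$. Then $\varphi_{uv}\mapsto P_\theta$ is not injective on the complement of any meagre set.
\end{theorem}

Even with feedback, the clusters that carry fine information are rare.

\begin{proposition}\label{prop:lower}
Let $V=1$, $\tau\le h$ and $\sigma>0$, and fix $\mu$. Let $\mathcal K$ consist of the kernels that satisfy (A1) and lie within distance $1/(4\tau)$ of the constant $1/(2\tau)$ in the H\"older space $C^\sigma[0,\tau]$. There is $c>0$ such that, for all large $N$, every estimator $\varphi_N$ based on $y_1,\dots,y_N$ satisfies
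\[
\sup_{\varphi\in\mathcal K}\E\|\varphi_N-\varphi\|_\infty\ge c(\log N)^{-\sigma}.
\]
\end{proposition}

\section{Discussion}

For regular models, the window length places no limit on what can be learned about the kernels, although it may greatly increase the amount of data required. Several questions remain. First, we have not decided whether a resonant kernel can have the same binary law as a different kernel. Second, we prove no upper bound on the nonparametric rate, and we do not propose \eqref{eq:formula} as a numerical method. Third, Theorems \ref{thm:network} and \ref{thm:acyclic} leave a gap for networks that contain cycles but have nodes without self-excitation. Finally, the inhibitory and time-varying kernels of \cite{cgx} need other tools, since our argument uses both the cluster representation and invariance under time shifts.

\appendix

\section{Proofs in Section \ref{sec:bits}}\label{app:bits}

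\begin{proof}[Proof of Lemma \ref{lem:silence}]
The clusters form a Poisson process, and the expected number that meet $\Omega$ is finite. The conditional probability is therefore $e^{-W'}$, where $W'$ is the expected number of clusters that meet $\calA$ and avoid $\Omega\setminus\calA$. If an event of such a cluster lies in $\calA$, then its parent and children lie in $\Omega$, and hence in $\calA$. The whole cluster thus lies in $\calA$, and $W'=W(\calA)$.

Conversely, let $\nu(S)$ be the expected number of clusters whose set of occupied cells is exactly $S$. Then $W(\calA)=\sum_{S\subset\calA}\nu(S)$, so $W$ determines $\nu$ by inclusion--exclusion. The numbers of clusters with the various $S$ are independent Poisson variables, and they determine $y$.
\end{proof}

Let $G_u(t)$ be the probability that a cluster started at $(t,u)$ lies in $\calA$. Conditioning on the children of the initial event gives
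\begin{equation}\label{eq:G}
G_u(t)=\mathbf 1_\calA(t,u)\exp\Big\{-a_u+\sum_v\int\varphi_{uv}(s)G_v(t+s)ds\Big\},\qquad W(\calA)=\sum_u\mu_u\int G_u.
\end{equation}
This is a Volterra equation on a bounded interval. Its bounded solution is unique by Gronwall's inequality, and it is real-analytic in $\theta$ by the implicit function theorem. The same conditioning gives
\begin{equation}\label{eq:g}
g_u=\exp\{-a_u+\|\kappa_u\|\}.
\end{equation}
In terms of $X_u=G_u/g_u$, equation \eqref{eq:G} becomes
\begin{equation}\label{eq:X}
X_u(t)=\mathbf 1_\calA(t,u)\exp\Big\{-\|\kappa_u\|+\sum_v\int\psi_{uv}(s)X_v(t+s)ds\Big\},\qquad W(\calA)=\sum_um_u\int X_u.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:node}]
(i) Take $\calA=(0,nh]\times\{v\}$. Comparing \eqref{eq:X} with \eqref{eq:duration} gives $X_v(t)=1-q_v(nh-t)$ for $t>0$. This proves the stated interpretation of $q_v$, and $q_v(t)\to0$ because clusters are finite. Now $W(\calA)=m_v\int_0^{nh}(1-q_v)$ has increments $m_v(h-\bar q_v(n))$ in $n$. Their limit gives $m_v$, and then they give $\bar q_v(n)$.

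(ii) By \eqref{eq:g}, $\log g_u=\|\kappa_u\|-\sum_v\|\psi_{uv}\|/g_v$. If two models share $\psi$, the ratios $r_u=g_u/\tilde g_u$ therefore satisfy
\[
r_u-1\ge\log r_u=\sum_vA_{uv}(r_v-1).
\]
The matrix $(I-A)^{-1}$ has non-negative entries, so $r_u\ge1$ for all $u$. Exchanging the two models gives $g=\tilde g$, and hence $\theta=\tilde\theta$.
\end{proof}

\section{Proofs in Section \ref{sec:single}}\label{app:single}

We prove the expansion for complex kernels, which Theorem \ref{thm:generic} will need. Let $\calD$ be the set of complex $\kappa\in L^\infty[0,\tau]$ with $\|\kappa\|<1$ for which \eqref{eq:duration} has a bounded solution that tends to zero. Roots and the set $\calZ$ are defined as before.

\begin{lemma}\label{lem:complex}
(i) The set $\calD$ is open, and $q$ has an expansion for every $\kappa\in\calD$.

(ii) Suppose that $\kappa_0\in\calD$ has only simple roots, and that none is a sum of two or more roots. Let $z(\kappa)$ be the local continuation of one of them. For $\kappa$ near $\kappa_0$, the coefficient of $e^{-z(\kappa)t}$ in $q$ does not depend on $t$ and is holomorphic in $\kappa$.
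\end{lemma}

\begin{proof}
\emph{Step 1: Uniform decay.} Fix $\kappa_0\in\calD$. Choose $\alpha>0$ and $b<1$ with $\int|\kappa(s)|e^{\alpha s}ds\le b$ for all $\kappa$ near $\kappa_0$. All roots then have real part greater than $\alpha$. After decreasing $\alpha$, we may assume that none of the numbers $R_k=k\alpha/2$ is the real part of an element of $\calZ(\kappa_0)$.

Choose $\delta>0$ with $be^\delta<1$, and $t_0>\tau$ such that $|q|<\delta$ on $[t_0-\tau,t_0]$ for $\kappa=\kappa_0$. On a bounded interval the solution depends holomorphically on $\kappa$, by the implicit function theorem. The same inequality thus holds for nearby $\kappa$. Suppose that the bound
\begin{equation}\label{eq:decay}
|q(t)|\le\delta e^{-\alpha(t-t_0)}
\end{equation}
holds from $t_0-\tau$ up to some time $t\ge t_0$. Then $|(\kappa*q)(t)|\le b\delta e^{-\alpha(t-t_0)}$. Since $|1-e^{-x}|\le|x|e^{|x|}$, the bound is strict at $t$. By continuity, the solution exists and satisfies \eqref{eq:decay} for all $t\ge t_0$. In particular, $\calD$ is open.

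\emph{Step 2: The resolvent.} Let $r=\kappa+\kappa*\kappa+\cdots$. The transform of $r-\kappa$ is $\hat\kappa^2/(1-\hat\kappa)$. It is integrable on each vertical line without roots, by Plancherel's theorem, and it tends to zero at infinity in each vertical strip. Moving the line of inversion to a line $\re z=R$ without roots gives
\begin{equation}\label{eq:resolvent}
r(t)=\sum_{z\text{ root},\ \re z<R}\rho_z(t)e^{-zt}+O(e^{-Rt}).
\end{equation}
Each $\rho_z$ is a polynomial, equal to $1/\hat\kappa'(z)$ at a simple root. Put $U=\kappa*q$ and $H(x)=1-e^{-x}-x$. On $[0,\infty)$, with the convolution $r*f$ taken on that half-line, equation \eqref{eq:duration} gives
\begin{equation}\label{eq:variation}
q=f+r*f,\qquad f(t)=\int_t^\infty\kappa(s)ds+H(U(t)).
\end{equation}

\emph{Step 3: Induction.} We claim that, for each $k\ge2$, the function $q$ is an exponential polynomial with exponents in $\calZ$, plus $O(e^{-R_kt})$. For $k=2$ this is \eqref{eq:decay}. If it holds for $k$, then it also holds for $U$. Since $H(0)=H'(0)=0$ and $U=O(e^{-\alpha t})$, Taylor expansion shows that $f$ is an exponential polynomial plus $O(e^{-R_{k+2}t})$. Its exponents are sums of at least two roots, and we keep only those with real part below $R_{k+2}$.

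Use \eqref{eq:resolvent} with $R=R_{k+2}$. Three kinds of terms occur in $r*f$.
\begin{itemize}
\item The convolution of two exponential polynomials is an exponential polynomial, and it has no new exponents.
\item If $e(t)=O(e^{-Rt})$ and $\re\zeta<R$, the convolution of $e$ with $t^je^{-\zeta t}$ equals
\[
e^{-\zeta t}\int_0^\infty(t-s)^je^{\zeta s}e(s)ds+O(e^{-Rt}).
\]
\item The convolution of the two remainders is $O((1+t)e^{-Rt})$.
\end{itemize}
This proves the claim for $k+1$, and (i) follows.

\emph{Step 4: Dependence on $\kappa$.} Under the hypothesis of (ii), run finitely many steps of the induction for $\kappa$ near $\kappa_0$, and index the terms by multisets of roots. The roots involved are finite in number, simple, and holomorphic in $\kappa$. The exponents of $f$ stay distinct from those of $r$. The first kind of term is thus always a multiple of $(e^{-zt}-e^{-\zeta t})/(\zeta-z)$, and no powers of $t$ arise. The remainders are holomorphic in $\kappa$ for each $t$, and their bounds are uniform near $\kappa_0$. The integrals in the second kind of term therefore converge uniformly, so all coefficients are holomorphic. Finally, $z(\kappa)$ stays distinct from the sum of every other multiset of roots. This proves (ii).
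\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:expansion}]
The map $q\mapsto1-e^{-\kappa*q}$ is increasing and Lipschitz on non-negative functions. By Gronwall's inequality, the solution of \eqref{eq:duration} lies above every non-negative subsolution and below every non-negative supersolution. The function $e^{-\gamma t}$ is a supersolution, since it is at least one for $t<0$ and $1-e^{-x}\le x$.

For the lower bound, take $\ell(t)=c(e^{-\gamma t}+e^{-2\gamma t})$ and put $K=\hat\kappa(2\gamma)>1$. The inequality $1-e^{-x}\ge x-x^2/2$ gives, for $t\ge0$,
\[
1-e^{-(\kappa*\ell)(t)}-\ell(t)\ge\big\{c(K-1)-\tfrac12c^2(1+K)^2\big\}e^{-2\gamma t}.
\]
For small $c$ this is non-negative, and $\ell\le1$ on $[-\tau,0]$. Hence $q\ge\ell$. The upper bound shows that $\kappa\in\calD$, so Lemma \ref{lem:complex} gives the expansion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
We drop the index $v$. The formula for $\gamma$ follows from the bounds in Lemma \ref{lem:expansion}. By (A1), the only sum of roots congruent to $k\gamma$ modulo $2\pi i/h$ is the sum of $k$ copies of $\gamma$.

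Let $p_k(t)$ be the coefficient of $e^{-k\gamma t}$ in $q$. Compare these coefficients on the two sides of $\kappa*q=-\log(1-q)=\sum_{l\ge1}q^l/l$. This gives
\begin{equation}\label{eq:harmonic}
\int\kappa(s)e^{k\gamma s}p_k(t-s)ds-p_k(t)=\sum_{l=2}^k\frac1l\sum_{\substack{k_1+\dots+k_l=k\\ k_i\ge1}}p_{k_1}(t)\cdots p_{k_l}(t).
\end{equation}
The bounds on $q$ show that $p_1$ is a positive constant. Suppose that $p_1,\dots,p_{k-1}$ are positive constants, where $k\ge2$. The right side of \eqref{eq:harmonic} is then a positive constant. The operator on the left multiplies the leading coefficient of $p_k$ by $\hat\kappa(k\gamma)-1>0$. Hence $p_k$ is a positive constant as well.

Integrate the expansion of $q$ over $[nh,(n+1)h]$. Since no other exponent is congruent to $k\gamma$, we get $b_k=p_k(1-e^{-k\gamma h})/(k\gamma)$. Thus $w_k=p_k$, and \eqref{eq:harmonic} is \eqref{eq:formula}.

Now let $P_\theta=P_{\tilde\theta}$, with (A1) for both kernels. By Lemma \ref{lem:node} and uniqueness of expansions, the two models have the same $m$, $\gamma$ and $b_k$. By \eqref{eq:formula}, the function $(\kappa-\tilde\kappa)(s)e^{\gamma s}$ is orthogonal to all polynomials in $e^{\gamma s}$. These are dense in $C[0,\tau]$, so $\kappa=\tilde\kappa$.
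\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tilt}]
The roots of $\kappa^\beta$ are the roots of $\kappa$ shifted by $\beta$, and $\|\kappa^\beta\|<1$ means that $\gamma+\beta>0$. If (A1) fails for some $h$, there are non-real roots $z_1,\dots,z_l$ of $\kappa$ and an integer $k$ with
\[
\sum_{i=1}^l(\re z_i+\beta)=k(\gamma+\beta).
\]
Since $\re z_i>\gamma$, we have $k>l$. The equation therefore determines $\beta$, and there are countably many such equations.
\end{proof}

\section{Proofs in Section \ref{sec:network}}\label{app:network}

\begin{lemma}[Completeness]\label{lem:complete}
Suppose that $\|\kappa\|<1$, that $\max\supp\kappa=\tau$, and that the roots of $\kappa$ are simple. If $D\in L^1([0,\tau]^k)$ satisfies
\[
\int D(s_1,\dots,s_k)e^{z_1s_1+\dots+z_ks_k}ds=0
\]
for all roots $z_1,\dots,z_k$, then $D=0$.
\end{lemma}

\begin{proof}
Let $k=1$, and put $p=D+r*D$, where $r$ is the resolvent of $\kappa$. This function is integrable and satisfies $\kappa*p=p-D$. Its transform $\hat D/(1-\hat\kappa)$ is entire by hypothesis. By (F2), $p$ has compact support. If $p\ne0$, let $T=\max\supp p>0$. By (F1), the support of $\kappa*p$ reaches $T+\tau$, whereas $p-D$ vanishes beyond $\max(T,\tau)$. This is a contradiction, so $p=0$ and $D=0$.

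For general $k$, apply this to one variable at a time. There are countably many roots, so the exceptional null sets can be combined.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:network}]
By Theorem \ref{thm:single}, the two models share $m_v$ and $\kappa_v$, and hence $q_v$, at every node. By Lemma \ref{lem:node}(ii), it remains to show that $\psi_{uv}=\tilde\psi_{uv}$ for $u\ne v$.

\emph{Step 1: A generating functional.} Start a cluster at $(t,u)$ with $t\in(-h,0]$. Reveal its descendants, stopping along each line of descent at the first event outside $(-h,0]\times\{u\}$. Let $E$ be the event that all stopped events lie in $(0,\tau]\times\{v\}$, and let $s_1,s_2,\dots$ be their times. For $x\in C[0,\tau]$, define
\[
X(t;x)=g_u^{-1}\,\E\Big[\mathbf 1_E\prod_ig_vx(s_i)\Big],\qquad F(x)=\int_{-h}^0X(t;x)dt.
\]
The stopped times have joint densities. Their number is at most the cluster size, which has an exponential moment. Hence there are symmetric $J_k\in L^1([0,\tau]^k)$ and a number $B>1$ such that
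\begin{equation}\label{eq:series}
F(x)=\sum_{k\ge0}\int J_k(s_1,\dots,s_k)\prod_ix(s_i)\,ds,\qquad\sum_k\|J_k\|B^k<\infty.
\end{equation}

For $nh\ge\tau$, let $\calA_n$ be the union of $(-h,0]\times\{u\}$ and $(0,nh]\times\{v\}$, and put $\eta_n(s)=q_v(nh-s)$. The descendants of a stopped event $(s,v)$ with $s\in(0,\tau]$ stay in $\calA_n$ with probability $g_v(1-\eta_n(s))$. Therefore
\[
W(\calA_n)=W\big((0,nh]\times\{v\}\big)+m_uF(1-\eta_n).
\]
By Lemma \ref{lem:silence}, the difference $\Delta=F-\tilde F$ satisfies
\begin{equation}\label{eq:zero}
\Delta(1-\eta_n)=0\qquad\text{for all large }n.
\end{equation}

\emph{Step 2: The two functionals agree.} Expand \eqref{eq:series} around $x=1$. This gives
\[
\Delta(1-\eta)=\sum_{k\ge0}\int D_k(s_1,\dots,s_k)\prod_i\eta(s_i)\,ds,\qquad\sum_k\|D_k\|(B-1)^k<\infty,
\]
with symmetric $D_k\in L^1$. Since $\eta_n\to0$ uniformly, $D_0=0$. Suppose that some $D_k$ is nonzero, and take the least such $k$.

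The expansion of $q_v$ gives an expansion of $\eta_n(s)$ in $n$, uniformly in $s\in[0,\tau]$. The terms of $\Delta(1-\eta_n)$ of degree at least $l$ sum to $O(e^{-l\gamma hn})$, where $\gamma$ is the real root of $\kappa_v$. We may therefore expand $\Delta(1-\eta_n)$ term by term. Fix roots $z_1,\dots,z_k$ of $\kappa_v$, and consider the coefficient of $e^{-(z_1+\dots+z_k)hn}$.

A contribution of degree $l\ge k$ requires $l$ elements of $\calZ$ whose sum is congruent to $z_1+\dots+z_k$ modulo $2\pi i/h$. By (A2)(ii), two congruent sums of roots consist of the same roots with the same multiplicities. Hence $l=k$, and the elements are $z_1,\dots,z_k$ in some order. The coefficient is thus a positive integer times
\[
c_{z_1}\cdots c_{z_k}\int D_k(s_1,\dots,s_k)e^{z_1s_1+\dots+z_ks_k}ds,
\]
where $c_z$ is the coefficient of $e^{-zt}$ in $q_v$. Each $c_z$ is constant by Lemma \ref{lem:complex}(ii), and nonzero by (A2)(iii). By \eqref{eq:zero}, the integral vanishes for every choice of roots. Lemma \ref{lem:complete} gives $D_k=0$, a contradiction.

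Thus $\Delta$ vanishes near $x=1$. It is analytic on the ball $\|x\|_\infty<B$, so it vanishes on that ball. Its derivative at $x=0$ gives $J_1=\tilde J_1$.

\emph{Step 3: Recovering the kernel.} Define
\[
\Phi(t)=\int_0^\tau\psi_{uv}(s-t)x(s)ds,\qquad (KY)(t)=\int_t^0\kappa_u(t'-t)Y(t')dt'.
\]
As in \eqref{eq:X}, the function $X=X(\cdot\,;x)$ solves $X=\exp\{-\|\kappa_u\|+KX+\Phi\}$ on $(-h,0]$. For $x=0$ its solution is $X^0(t)=1-q_u(-t)\in(0,1]$. The derivative $Y$ at $0$ in the direction $x$ satisfies $Y=X^0(KY+\Phi)$. The Neumann series gives $\int Y=\int\rho\,\Phi$, where
\[
\rho=X^0\sum_{j\ge0}(K^*X^0)^j1\ \ge\ X^0>0.
\]
Here $K^*$ is the adjoint of $K$, and $X^0$ acts by multiplication. The function $\rho$ is bounded and depends only on $\kappa_u$ and $h$, so it is the same in both models. Extend it by zero outside $(-h,0]$. Then $J_1=\rho*\psi_{uv}$ on $(0,\tau]$.

It follows that $\rho*(\psi_{uv}-\tilde\psi_{uv})$ vanishes on $(0,\infty)$. But $\max\supp\rho=0$. If $\psi_{uv}-\tilde\psi_{uv}$ were nonzero, its support would contain a positive time, contrary to (F1). Hence $\psi_{uv}=\tilde\psi_{uv}$.
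\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Put $p=\|\varphi_{vv}\|$ and $k=\|\kappa_v\|$, both in $(0,1)$. Equation \eqref{eq:g} reads
\[
ke^{-k}=pe^{-p}\exp\Big\{-\sum_{w\ne v}A_{vw}\Big\}.
\]
Thus $k$ is an analytic function of $p$ with positive derivative, and $\varphi_{vv}\mapsto\kappa_v=(k/p)\varphi_{vv}$ is an analytic diffeomorphism onto an open set. It suffices to show that (A2) fails on a thin set of strictly positive $\kappa\in C[0,\tau]$ with $\|\kappa\|<1$. Part (i) always holds for these kernels.

Each other failure involves only roots with real part below some integer $R$. Fix $R$. By separability, it suffices to treat each of the following three kinds of failure near a kernel $\kappa_0$ of that kind. We increase $R$ slightly so that $\kappa_0$ has no root on the line $\re z=R$. We may use complex-valued analytic functions, by passing to their squared moduli.

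\emph{A multiple root.} Near $\kappa_0$, the roots with $\re z<R$ stay in a fixed compact set. By the argument principle, they are the zeros of a monic polynomial whose coefficients are analytic in $\kappa$. Its discriminant is not identically zero. Indeed, $(1+\epsilon)\kappa_0$ has a multiple root only if $1/(1+\epsilon)$ is one of the countably many critical values of $\hat\kappa_0$.

\emph{Simple roots with a rational relation.} The roots $z_j$ with $\re z_j<R$ are analytic near $\kappa_0$. Let $n_j$ be integers, not all zero. The derivative of $\sum_jn_jz_j(\kappa)$ at $\kappa_0$ in a direction $\chi$ is
\[
-\int_0^\tau\chi(s)\sum_j\frac{n_je^{z_js}}{\hat\kappa_0'(z_j)}\,ds.
\]
Distinct exponentials are linearly independent, so this is nonzero for some real $\chi$. Each of the countably many equations $\sum_jn_jz_j(\kappa)=2\pi in/h$ therefore defines a thin set.

\emph{Part (ii) holds, but a root has coefficient zero.} Let $z$ be a root of $\kappa_0$. By Lemma \ref{lem:complex}(ii), the coefficient of its continuation is analytic near $\kappa_0$. We show that it does not vanish identically along the curve $\kappa^\beta(s)=e^{-\beta s}\kappa_0(s)$.

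Let $O$ be the connected component of $\{\beta\in\mathbb C:\kappa^\beta\in\calD\}$ that contains $[0,\infty)$. The roots of $\kappa^\beta$ are those of $\kappa_0$ shifted by $\beta$, and they are simple. A given root equals a given sum of $l\ge2$ roots for only one value of $\beta$. Remove these countably many values from $O$. The remaining set $O'$ is connected and contains $0$. Let $c(\beta)$ be the coefficient of $e^{-(z+\beta)t}$. By Lemma \ref{lem:complex}(ii), it is holomorphic near each point of $O'$. If it vanished for all small real $\beta$, the identity theorem would make it vanish on all of $O'$.

Now take $\beta\in O'$ real and large, and let $\gamma$ be the real root of $\kappa_0$. For the kernel $\kappa^\beta$, Lemma \ref{lem:expansion} gives $0\le U(t)\le e^{-(\gamma+\beta)t}$, and so $|H(U(t))|\le\frac12e^{-2(\gamma+\beta)t}$. Since $\re z+\beta<2(\gamma+\beta)$, equations \eqref{eq:resolvent} and \eqref{eq:variation} give
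\[
c(\beta)\,\hat\kappa_0'(z)=\hat f(z+\beta)=\frac{1-\|\kappa^\beta\|}{z+\beta}+\int_0^\infty H(U(t))e^{(z+\beta)t}dt.
\]
As $\beta\to\infty$, the first term is $(1+o(1))/\beta$. The second has modulus at most $1/\{2(\beta+2\gamma-\re z)\}$. Hence $c(\beta)\ne0$ for large $\beta$, as required.

\emph{Thin sets are small.} The zero set of a nonzero analytic function on a ball is nowhere dense, so thin sets are meagre. For a Gaussian measure of full support, choose nonzero vectors $e_1,e_2,\dots$ in its Cameron--Martin space with dense linear span. At each zero of such a function, some iterated derivative in these directions is nonzero. The zero set is therefore covered by countably many sets $\{f=0,\ \partial_{e_j}f\ne0\}$, with $f$ analytic. Each of them meets every line parallel to $e_j$ in a countable set. The conditional laws on these lines have no atoms, so these sets are null.
\end{proof}

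\section{Proofs in Section \ref{sec:est}}\label{app:est}

\begin{proof}[Proof of Corollary \ref{cor:doob}]
A stationary Poisson cluster process is mixing \cite[Section 12.3]{dvj}, so $y$ is ergodic. The limiting frequencies of finite patterns in $y_1,y_2,\dots$ thus determine $P_\theta$ almost surely. The map $\theta\mapsto P_\theta$ is Borel, by \eqref{eq:G} and the proof of Lemma \ref{lem:silence}. It is injective on the given Borel set, so its inverse is Borel by the Lusin--Souslin theorem. Under the joint law of $(\theta,y)$, the parameter $\theta$ is therefore almost surely a measurable function of $y_1,y_2,\dots$. By martingale convergence, the posterior probability of each set in a countable base of the topology converges almost surely to its indicator at $\theta$. This implies the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:param}]
The functions $W(\calA)$ are analytic in $\xi$. On a connected component of the parameter set, let $d$ be the largest dimension spanned by their gradients at a point. Near such a point there is a chart in which all of them depend only on the first $d$ coordinates. If $d<p$, Fubini's theorem gives two regular members with the same $W$, which is impossible. Hence some $p\times p$ Jacobian determinant is not identically zero. Being analytic, it is nonzero almost everywhere on the component.

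Let $Z$ be the set of pairs $\xi\ne\xi'$ with the same $W$. Locally, $Z$ is the zero set of finitely many analytic functions, because the ring of real-analytic functions near a compact cube is Noetherian \cite{frisch}. It is therefore a countable union of analytic manifolds \cite{bierstone}. Suppose its projection to $\xi$ has positive measure. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. This gives a smooth map $T$ on an open set with $T(\xi)\ne\xi$ and $W\circ T=W$. At a point where the gradients of $W$ span $\R^p$, the chain rule shows that $T$ is a local diffeomorphism. For almost every nearby $\xi$, both $\theta(\xi)$ and $\theta(T(\xi))$ are then regular. They have the same law, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acyclic}]
Only clusters started at nodes that can reach $u$ depend on $\varphi_{uv}$. These nodes cannot reach a cycle, so their clusters last at most $V\tau$. Up to shifts of the grid, only finitely many of the numbers $\nu(S)$ in the proof of Lemma \ref{lem:silence} therefore depend on $\varphi_{uv}$. Thus $P_\theta$ is determined by finitely many analytic functions of $\varphi_{uv}$.

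Take a point where their differentials have maximal rank $d$. By the implicit function theorem, there is a chart with values in $\R^d\times Y$, where $Y$ is an infinite-dimensional Banach space, in which the functions depend only on the first component. By Baire's theorem, the complement of a meagre set meets its translate by any sufficiently small vector of $Y$. It therefore contains two distinct kernels with the same law.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Since $\tau\le h$, each cluster occupies consecutive windows. Let $\nu_k$ be the expected number of clusters that occupy exactly the windows $1,\dots,k$. It is continuous in the kernel. On the given ball the real root is bounded away from zero. Lemma \ref{lem:expansion} thus gives $\nu_k\le Ce^{-ck}$, uniformly on the ball.

Let $n=\lceil C_1\log N\rceil$. Choose $n+1$ rescaled copies $\chi_j$ of a smooth bump, with disjoint supports of length $\tau/(n+1)$ and height $c_1n^{-\sigma}$. For a small constant $c_1$, all kernels
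\[
\varphi_\xi=\frac1{2\tau}+\sum_j\xi_j\chi_j,\qquad\max_j|\xi_j|=1,
\]
lie in the interior of the ball. By the Borsuk--Ulam theorem, some pair $\varphi_\xi,\varphi_{-\xi}$ has the same $\nu_1,\dots,\nu_n$. Their distance in supremum norm is $2c_1n^{-\sigma}$.

Couple the two processes so that their clusters with at most $n$ occupied windows occupy the same windows. The two laws of $(y_1,\dots,y_N)$ then have total variation distance at most $2C\sum_{k>n}(N+k)e^{-ck}$. This tends to zero if $C_1$ is large. By Proposition \ref{prop:tilt}, we can multiply both kernels by $e^{-\beta s}$, with $\beta$ arbitrarily small, so that both belong to $\mathcal K$. The laws of $N$ bits are continuous in $\beta$, by continuity of each $\nu_k$ and the uniform tail bound. Le Cam's two-point inequality completes the proof.
\end{proof}

\end{document}
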